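# Online blind calibration with limited memory: the exact rate for noiseless sensors and independent Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind calibration, the gains of $M$ sensors are learned from measurements of unknown sparse signals. Gabrié, Barbier, Krzakala and Zdeborová proposed an algorithm, online cal-AMP, that discards each sample after using it. We determine how fast any online procedure can calibrate in the following noiseless setting. The calibration variables are uniform on a positive interval, the signals are Gauss-Bernoulli of density $\rho$ in dimension $N$, and each signal has its own independent Gaussian sensing matrix, with $M/N\to\alpha>\rho$. With $o(N^2)$ bits of memory and unlimited computation, reaching squared error $\varepsilon\to0$ with high probability takes at least $(1-o(1))\log(1/\varepsilon)/\log(1/\gamma)$ samples, where $\gamma<\rho/\alpha$ solves an explicit scalar equation. This holds however fast $\varepsilon$ vanishes with $N$. For $\varepsilon\ge e^{-N}$, a variant of online cal-AMP comes within any fixed factor of this bound using $O(N\log(N/\varepsilon))$ bits. Above the message passing threshold of calibrated compressed sensing, the variant runs in polynomial time, and the State Evolution of online cal-AMP decays at the same rate $\gamma$.

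## 1 Introduction

A compressed sensing device often has sensors whose gains are only roughly known. *Blind* calibration learns them from measurements of signals that are themselves unknown. Gribonval, Chardon and Daudet turned this task into a convex program [2]. Schülke and collaborators treated it by approximate message passing (AMP), with the cal-AMP algorithm [3]. With $\alpha N$ sensors and $\rho N$ nonzero entries per signal, counting equations suggests that any number $P>\alpha/(\alpha-\rho)$ of noiseless samples determines the gains up to scale.

This count assumes that all samples are held at once. Gabrié, Barbier, Krzakala and Zdeborová [1] gave an *online* version of cal-AMP, in the tradition of Bayesian online learning [4], which carries only a few numbers per sensor from one sample to the next. They derived its State Evolution (SE) and found numerically that it needs more samples than the offline algorithm. This leaves two questions. How many more samples does it need? And is the loss due to the algorithm, or is it the unavoidable cost of forgetting the data?

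The closest earlier results concern a single signal and calibrated sensors. Manoel, Krzakala, Tramel and Zdeborová [5] analyzed mini-batch AMP, obtained a geometric rate from its noiseless SE, and identified the best procedure among those that retain only marginals. Their number of batches stays bounded as the dimension grows. Lower bounds for arbitrary algorithms with subquadratic memory go back to Raz [6]. For Gaussian regression in dimension $d$, Sharan, Sidford and Valiant [7] proved that $\Omega(d\log\log(1/\varepsilon))$ samples are needed for small $\varepsilon$. Recent preprints [8] raise this to the correct order $\Omega(d\log(1/\varepsilon))$, one of them with the constant $2^{-16}$. These bounds do not give the leading constant, and we know of no published analogue for calibration.

We answer both questions for noiseless gain calibration when the sensing matrix is redrawn for each signal. Redrawn matrices were used for calibration by Cambareri and Jacques [9]. This is a real restriction: in [1] one known matrix serves for all samples, so a sample is only $M$ numbers and our lower bound does not apply. Our contributions are the following.

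- We prove a lower bound for every online algorithm, every memory size and every number of samples. Its leading constant is exact for subquadratic memory. The results are stated in Section 2, and the bound is proved in Section 3 by showing that every algorithm obeys an approximate State Evolution whose errors only add up over time.
- In Sections 4.1–4.3 we give a variant of online cal-AMP that attains the bound, down to errors exponentially small in $N$.
- In Section 4.4 we show that, above the calibrated AMP threshold, the online SE of [1] has exactly this rate.

Products, quotients and functions of vectors are taken entrywise. We write $\langle v\rangle$ for the average entry of $v$, $|v|$ for its Euclidean norm, and $|v|_J^2=\sum_\mu J_\mu v_\mu^2$. Discrete and differential entropies are $H$ and $h$, and logarithms are natural.

## 2 Gain calibration with limited memory

### 2.1 Model

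Fix $0<a<b$, $\rho\in(0,1]$ and $\alpha>\rho$, and let $M/N\to\alpha$. The calibration variables $s_1,\dots,s_M$ are independent and uniform on $[a,b]$. The $k$-th sample is the pair $(W_k,y_k)$, where

$$y_k=z_k/s,\qquad z_k=W_kx_k .$$

The matrix $W_k\in\mathbb R^{M\times N}$ has i.i.d. standard Gaussian entries. The entries of $\sqrt N x_k$ are i.i.d. with law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$. All these objects are independent. We write $K_k$ for the size of the support of $x_k$. The vector $\xi_k=z_k/|x_k|$ is standard Gaussian and independent of $(s,x_k)$.

An *online algorithm with $S$ bits* has states $U_k=F_k(U_{k-1},W_k,y_k)\in\{0,1\}^S$, with $U_0$ fixed. After $P$ samples it returns $\hat s=F(U_P)$. The maps are arbitrary measurable functions and may use a random seed independent of the data. As the global scale is ambiguous, the error is

$$\mathrm{err}=\min_{\kappa\in\mathbb R}|\kappa\hat s-s|^2/M .$$

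Constants $c,C$ may always depend on $\rho,\alpha,a,b$.

### 2.2 The optimal rate

Let $g_0,g_1,\dots$ be independent standard Gaussians. The function

$$\psi(r)=\mathbb E\,\frac{g_0^2}{\sum_{j\ge0}r^jg_j^2}$$

is continuous and decreases strictly from $1$ to $0$ on $(0,1)$. Define $\gamma\in(0,1)$ by

$$\psi(\gamma)=\theta,\qquad \theta=1-\rho/\alpha. \tag{1}$$

**Theorem 1.** *For every $\eta>0$ there are $C$ and $N_0$ such that, for all $N\ge N_0$, all $P\ge1$ and all $S\ge0$, every online algorithm with $S$ bits satisfies*

$$\mathbb E\log\frac1{\mathrm{err}}\le C+P\Big(\log\frac1\gamma+\eta+C\frac S{N^2}\Big).$$

*This remains true if the algorithm is told the supports of the signals.*

Let $\mathrm{mmse}(\lambda)$ be the least mean squared error in estimating $X\sim\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$ from $\sqrt\lambda X+g_0$. The AMP threshold of calibrated compressed sensing [10] is $\alpha_{\rm CS}=\sup_\lambda\lambda\,\mathrm{mmse}(\lambda)$.

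**Theorem 2.** *For every $\eta>0$ there are $C$ and $N_0$ such that the following holds for all $N\ge N_0$ and $e^{-N}\le\varepsilon\le1$. An online algorithm with $CN\log(N/\varepsilon)$ bits and*

$$P\le C+(1+\eta)\frac{\log(1/\varepsilon)}{\log(1/\gamma)}$$

*samples achieves $\mathrm{err}\le\varepsilon$ with probability at least $1-\eta$. If $\alpha>\alpha_{\rm CS}$, it uses polynomially many operations on real numbers.*

**Corollary 3.** *Let $\varepsilon=\varepsilon_N\to0$, let $N\log(N/\varepsilon)\ll S\ll N^2$, and fix $\eta>0$. With $S$ bits, error $\varepsilon$ can be reached with probability tending to one from $(1+\eta)\log(1/\varepsilon)/\log(1/\gamma)$ samples, but not from $(1-\eta)\log(1/\varepsilon)/\log(1/\gamma)$ samples.*

The first half follows from Theorem 2 with its parameter $\eta$ tending slowly to zero. For the second half, $\mathrm{err}\le b^2$ always, so success forces $\mathbb E\log(1/\mathrm{err})\ge(1-o(1))\log(1/\varepsilon)$, and Theorem 1 applies. In the same way, reaching a small error $\varepsilon$ from a bounded number of samples needs $\Omega(N^2\log(1/\varepsilon))$ bits. That is the order of the whole data set at the working precision.

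**The size of $\gamma$.** A sample gives about $\theta M$ linear equations for $s$. If they were isotropic, projecting on them would multiply the squared error by $\rho/\alpha$. The optimal rate is strictly faster. Write the denominator of $\psi(\gamma)$ as $Z=g_0^2+\gamma Z'$, where $Z'$ has the same law as $Z$. Then Jensen's inequality gives

$$\rho/\alpha=\gamma\,\mathbb E[Z'/Z]>\gamma\, e^{\mathbb E\log(Z'/Z)}=\gamma .$$

Since $\mathbb E[u/(u+g_0^2)]\sim\sqrt{\pi u/2}$ as $u\to0$, the first equality also gives $\gamma\sim(\rho/\alpha)^2$ as $\rho/\alpha\to0$.

**A singular value bound.** Both proofs use the following standard estimate [11, Prop. A.3]. If $G$ is an $n\times p$ standard Gaussian matrix with $n=O(N)$ and $n-p\ge cN$, then

$$\mathbb P\big(\sigma_{\min}(G)\le u\sqrt N\big)\le(Cu)^{cN}\quad\text{for all }u>0. \tag{2}$$

By a union bound, (2) holds with a larger $C$ for the minimum over $e^{O(N)}$ such matrices.

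## 3 The lower bound

### 3.1 Reductions

Suppose that $\hat s$ is measurable for a $\sigma$-field $\mathcal G$. We may assume $\hat s\ne0$. Compare the law of $s$ given $\mathcal G$ with the density proportional to $\mathrm{dist}(\cdot,\mathbb R\hat s)^{-(M-2)}$ on the ball of radius $b\sqrt M$. Its normalizing constant is at most $2b^2M\,|\mathbb S^{M-2}|\le(C/M)^{(M-2)/2}$. Nonnegativity of relative entropy gives

$$\mathbb E\log(1/\mathrm{err})\le-\frac{2h(s|\mathcal G)}{M-2}+C. \tag{3}$$

Since $h(s|U_P)\ge M\log(b-a)-S$, we obtain in particular

$$\mathbb E\log(1/\mathrm{err})\le CS/N+C. \tag{4}$$

This proves Theorem 1 for $P>N$, so assume $P\le N$.

Fix a small $\delta>0$ such that $(b-a)/\delta$ is an integer. In this section $C$ depends neither on $\delta$ nor on $k$, and $N$ is large depending on $\delta$. Condition on the seed, on the supports, and on the columns of each $W_k$ outside the support. The probability that $|K_k-\rho N|>\delta N$ for some $k\le P$ is at most $2Pe^{-2\delta^2N}$. By (4), which also holds conditionally, this event contributes at most $C+CPS/N^2$. So assume $|K_k-\rho N|\le\delta N$ for all $k$.

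Keep only the columns in the support, and multiply $x_k,z_k,y_k$ by $\sqrt{N/K_k}$. Now $W_k$ is $M\times K_k$, $x_k\sim\mathcal N(0,I/K_k)$, and the algorithm is deterministic.

### 3.2 An approximate State Evolution for arbitrary algorithms

We construct $\sigma$-fields $\mathcal G_0\subset\mathcal G_1\subset\cdots$, which describe what a helper has disclosed. The pair $(s,\mathcal G_k)$ will be independent of the later samples. The field $\mathcal G_k$ will determine $U_k$, $y_k$, an estimate $\hat s_k$ of $s$, an estimate $\omega_k$ of $z_k$, and a number $V_k>0$. Set

$$J_k=\sum_{j=0}^k y_j^2/V_j,\qquad
\mathcal E_k=-h(s|\mathcal G_k)+\tfrac12\mathbb E|s-\hat s_k|^2_{J_k}-\tfrac M2\,\mathbb E\langle\log(J_k/2\pi)\rangle. \tag{5}$$

Thus $\mathcal E_k\ge0$ is the mean relative entropy of the posterior of $s$ with respect to $\mathcal N(\hat s_k,\mathrm{diag}(1/J_k))$. It measures everything that a mean and a variance per sensor fail to describe.

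To start, cut $[a,b]$ into intervals of length $\delta$, and let $\mathcal G_0$ disclose the cube $Q$ that contains $s$. Let $\omega_0=\hat s_0$ be its center, $y_0=(1,\dots,1)$ and $V_0=\delta^2$. Then $\mathcal E_0\le CM$, and $J_k\ge\delta^{-2}$ for all $k$. For $k\ge1$ put

$$D_k=J_{k-1}/y_k^2,\qquad f_k(\lambda)=\langle\log(D_k+\lambda)\rangle-(1-K_k/M)\log\lambda,$$

$$\mathrm{def}_k=f_k(1/V_k)-\min_{\lambda>0}f_k(\lambda)\ge0 .$$

The equation $f_k'(1/V_k)=0$ is the small-error form of the online SE, as Section 4.4 will show. The defect $\mathrm{def}_k$ measures how far it is violated.

**Proposition 4.** *For $k\le P$ the construction can be carried out so that $\mathcal E_k$ and $\mathbb E|\log V_k|$ are finite,*

$$\mathbb E\big[|y_ks-\omega_k|^2/V_k\big]\le CM,\qquad \mathbb E|s-\hat s_k|_{J_k}^2\le C(k+1)M, \tag{6}$$

*and, for $k\ge1$,*

$$\frac2M(\mathcal E_k-\mathcal E_{k-1})+\mathbb E\,\mathrm{def}_k\le C\delta\log\frac1\delta+\frac{CS}{\delta M^2}+4\delta\,\mathbb E\log\frac{V_{k-1}}{V_k}. \tag{7}$$

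The helper will disclose a number of posterior samples chosen by pigeonhole, in the spirit of the pinning lemma [12]. Spreading the cost of the memory over linearly many directions is an entropy counterpart of the high-moment method in [7].

*Proof.* Assume the claim up to $k-1$. Drop the index $k$ from $W,x,y,z,\xi,K,D$. Write $J=J_{k-1}$, $\hat s=\hat s_{k-1}$ and $\mathcal D=\sigma(\mathcal G_{k-1},W,y)$. For $x'\in\mathbb R^K$ let $s(x')=Wx'/y$, so that $s(x)=s$.

**Gaussian surrogate.** Let $x^*$ minimize $|s(x')-\hat s|_J$ subject to $s(x')\in Q$, and put $s^*=s(x^*)$. The constraint is convex and $x$ satisfies it, so

$$|s-s^*|_J^2\le|s-\hat s|_J^2-|s^*-\hat s|_J^2. \tag{8}$$

If the law of $s$ given $\mathcal G_{k-1}$ were $\mathcal N(\hat s,\mathrm{diag}(1/J))$, the posterior density of $x$ given $\mathcal D$ would be

$$q(x')=\frac1{\mathcal Z}\exp\Big(-\frac K2|x'|^2-\frac12|s(x')-\hat s|_J^2\Big)\prod_\mu|s_\mu(x')| .$$

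By data processing and the chain rule, the mean relative entropy of the true posterior with respect to $q$ is at most $\mathcal E_{k-1}$. That is, $-h(x|\mathcal D)\le\mathcal E_{k-1}+\mathbb E\log q(x)$.

Bound $\log\mathcal Z$ from below by the Gibbs variational principle, with trial law $\mathcal N(x^*,\Gamma^{-1})$, where $\Gamma=W^{\mathsf T}\mathrm{diag}(D)W$. This law has entropy $K/2-\frac12\log\det(\Gamma/2\pi)$. Under it, the covariance of $J^{1/2}s(x')$ is an orthogonal projection of rank $K$. So $|s(x')-\hat s|_J^2$ has mean $|s^*-\hat s|^2_J+K$.

Each $s_\mu(x')$ is then Gaussian, with mean within $\delta$ of $s_\mu$ and variance at most $1/J_\mu\le\delta^2$. Hence $\log|s_\mu(x')|$ has mean at least $\log s_\mu-C\delta$, and $|x'-x|^2$ has mean at most $2\delta^2|y|^2/\sigma_{\min}(W)^2$. Using (2) and (8), we obtain

$$-h(x|\mathcal D)\le\mathcal E_{k-1}-\tfrac12\mathbb E|s-s^*|^2_J+\tfrac12\mathbb E\log\det(\Gamma/2\pi)+C\delta M. \tag{9}$$

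In particular $h(x|\mathcal D)$ is finite.

**Replicas.** Let $\tilde s=s^*+\sqrt{\delta/J}\,g$, where $g$ is a new standard Gaussian vector. Draw $x^1,x^2,\dots$ independently from the true posterior of $x$ given $\mathcal D$, and set

$$\mathcal F_\ell=\sigma(\mathcal G_{k-1},\,y,\,U_k,\,\tilde s,\,x^1,Wx^1,\dots,x^\ell,Wx^\ell),\qquad 1\le\ell\le L+1,$$

where $L=\lfloor\delta M\rfloor$. Given $(\mathcal D,g)$, the vectors $x,x^1,x^2,\dots$ are i.i.d. and have a density. So any $L+1$ of them are linearly independent.

Let $d_\ell\ge0$ be the mean relative entropy, with respect to the standard Gaussian law, of the conditional law given $\mathcal F_\ell$ of the restriction of $W$ to $\{x^1,\dots,x^\ell\}^\perp$.

To bound $d_1$ we may replace $x^1$ by $x$. The restriction of $W$ to $x^\perp$ is standard Gaussian given $(\mathcal G_{k-1},x,z,y)$, and these variables determine $s$. So $d_1$ is the information that $(U_k,\tilde s)$ adds about this restriction. The capacity bound for the Gaussian channel, with (6) and (8), gives

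$$d_1\le S+\tfrac M2\log(1+Ck/\delta),\qquad\text{so}\qquad d_1/L\le 2S/(\delta M)+\delta M. \tag{10}$$

Write $x=x_\parallel+x_\perp$ relative to the span of $x^1,\dots,x^\ell$. Let $\chi_\ell$ be the mean relative entropy of the law of $Wx_\perp/|x_\perp|$ given $(\mathcal F_\ell,x)$ with respect to $\mathcal N(0,I_M)$.

Let $x$ play the role of $x^{\ell+1}$. Conditioning on $x$ raises $d_\ell$ by $I(x;W|\mathcal F_\ell)=h(x|\mathcal F_\ell)-h(x|\mathcal D)$. The chain rule splits the result between the direction $x_\perp$ and the remaining directions:

$$d_\ell+h(x|\mathcal F_\ell)-h(x|\mathcal D)=\chi_\ell+d_{\ell+1}.$$

All terms are finite, by induction on $\ell$. Summing over $\ell\le L$ shows that, for some deterministic $\ell\le L$,

$$\chi_\ell\le h(x|\mathcal F_\ell)-h(x|\mathcal D)+d_1/L. \tag{11}$$

Fix this $\ell$. We have $\mathbb E\log|x_\perp|>-\infty$, by comparing the law of $x$ given $\mathcal F_\ell$, which has finite entropy, with the density proportional to $|x_\perp|^{-1}e^{-|x|^2}$. As $Wx_\parallel$ is determined by $(\mathcal F_\ell,x)$,

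$$\chi_\ell=-h(z|x,\mathcal F_\ell)+\tfrac M2\mathbb E\log(2\pi|x_\perp|^2)+\tfrac12\mathbb E\frac{|Wx_\perp|^2}{|x_\perp|^2}. \tag{12}$$

**Disclosing the parallel part.** Let $V_k=V_{k-1}e^{\delta m}$, where $m$ is the least integer with $V_k\ge|x_\perp|^2$. Take an $\mathcal F_\ell$-measurable orthonormal basis of the span. Round the coordinates of $x_\parallel-x^1$ towards zero to multiples of $\delta\sqrt{V_k/\ell}$. Call the resulting integer vector $n$, and the corresponding approximation of $x_\parallel$ call $\hat x$. Then $|x_\parallel-\hat x|^2\le\delta^2V_k$. Define

$$\mathcal G_k=\sigma(\mathcal F_\ell,m,n),\qquad\omega_k=W\hat x,\qquad\hat s_k=\frac{J\tilde s+y\omega_k/V_k}{J_k}.$$

The vector $\omega_k$ is $\mathcal G_k$-measurable because $\hat x$ lies in the span of the replicas. We have

$$\frac{|z-\omega_k|^2}{V_k}\le\frac{|Wx_\perp|^2}{|x_\perp|^2}+3\delta\|W\|^2,\qquad |s-\hat s_k|^2_{J_k}\le|s-\tilde s|_J^2+\frac{|z-\omega_k|^2}{V_k}. \tag{13}$$

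Also $\mathbb E|s-\tilde s|_J^2=\mathbb E|s-s^*|_J^2+\delta M$. Together with (8), this proves (6).

We next bound the entropy of $(m,n)$. Let $R=e^\delta\max(|x-x^1|^2,V_{k-1})$, so that $R\ge V_k$. We claim that

$$\mathbb E\log(R/V_{k-1})\le C. \tag{14}$$

Put $p=y_{k-1}^2/y^2$. Then $|W(x-x^1)|_p^2=|y_{k-1}(s-s(x^1))|^2$. Its ratio to $V_{k-1}$ has mean at most $CM$, by (6) at step $k-1$ and the exchangeability of $x$ and $x^1$.

Let $M'=\lceil(M+K)/2\rceil$. Let $p_*$ be the $M'$-th largest entry of $p$, and $\sigma_*$ the least singular value among the submatrices of $W$ with $M'$ rows. Then

$$|x-x^1|^2\le|W(x-x^1)|^2_p\big/(p_*\sigma_*^2).$$

By (2), $\mathbb E\log_+(M/\sigma_*^2)\le C$. A fixed fraction of the entries of $p$ are at most $p_*$, so $\log_+(1/p_*)\le C\langle\log_+(1/p)\rangle$, which has bounded mean. This proves (14).

An integer random variable $X$ satisfies $H(X)\le\log3+2\,\mathbb E\log(1+|X|)$. Apply this to $m$ and to each coordinate of $n$, using

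$$\delta|m|\le\log(R/V_k)+\log(R/V_{k-1}),\qquad |n|^2/\ell\le R/(\delta^2V_k).$$

Concavity of the logarithm gives $H(m,n)\le(\ell+1)\big(C\log(1/\delta)+\mathbb E\log(R/V_k)\big)$. Since $R\ge V_k$, we may replace $\ell+1$ by $2\delta M$. By (14),

$$H(m,n)\le2\delta M\Big(C\log\frac1\delta+\mathbb E\log\frac{V_{k-1}}{V_k}\Big). \tag{15}$$

Finally $|x-\hat x|^2\le(1+\delta^2)V_k$, so

$$h(x|\mathcal F_\ell)\le H(m,n)+\tfrac K2\mathbb E\log(2\pi eV_k/K)+\delta M. \tag{16}$$

**Closing the equations.** Since $s=z/y$ and $\mathcal G_k\subset\sigma(x,\mathcal F_\ell)$,

$$-h(s|\mathcal G_k)\le-h(z|x,\mathcal F_\ell)+M\,\mathbb E\langle\log|y|\rangle .$$

Insert (12), (11), (16) and (9), and use $|x_\perp|^2\ge e^{-\delta}V_k$. By (13), the quadratic terms cancel the one in (5) up to $C\delta M$. The factors $2\pi$ cancel too. As $J_k/y^2=D+1/V_k$, what remains is

$$\mathcal E_k-\mathcal E_{k-1}\le H(m,n)+\frac{d_1}L+C\delta M+\frac12\mathbb E\Big[\log\det\Gamma+K\log\frac eK-Mf_k(1/V_k)\Big]. \tag{17}$$

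To bound the determinant, condition on $(\mathcal G_{k-1},s,x,z)$, which fixes $D$. After a rotation of $\mathbb R^K$, one column of $W$ equals $\xi$ and the others are independent standard Gaussian vectors. By the Cauchy–Binet formula, the conditional mean of $\det\Gamma$ is

$$(K-1)!\sum_{|I|=K}|\xi_I|^2\prod_{\mu\in I}D_\mu\ \le\ (K-1)!\,|\xi|^2\,\lambda^{-(M-K)}\prod_\mu(D_\mu+\lambda)$$

for every $\lambda>0$. Jensen's inequality and Stirling's formula give

$$\mathbb E\log\det\Gamma+K\log(e/K)\le M\,\mathbb E\min f_k+\log M+1 .$$

Substituting this, (10) and (15) into (17) yields (7). $\square$

### 3.3 Stability of the recursion and proof of Theorem 1

It remains to show that a sequence $V_k$ with small total defect cannot decay much faster than $\gamma^k$. The $V_k$ depend on the data, so the argument has to hold for each realization.

Choose $\gamma_0<\gamma$ with $\log(1/\gamma_0)\le\log(1/\gamma)+\eta/2$. Then choose $\beta\in(0,1)$ with

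$$\mathbb E\frac{g_0^2}{\beta+\sum_{j\ge0}\gamma_0^jg_j^2}\ge\theta+3\beta .$$

Take $\delta$ small enough that $1-K_k/M\le\theta+\beta$. Put $w_k=|x_k|^2/V_k$, and define an envelope by

$$T_0=b^2/(\beta\delta^2),\qquad T_k=\max(w_k,\,T_{k-1}/\gamma_0).$$

Since $J_{k-1}s^2=s^2/\delta^2+\sum_{1\le j<k}w_j\xi_j^2$, we have

$$J_{k-1}s^2\le\frac{T_{k-1}}{\gamma_0}\,\pi_k,\qquad\pi_k=\beta+\sum_{1\le j<k}\gamma_0^{k-j}\xi_j^2. \tag{18}$$

Let $A_k$ be the least $A\ge1$ with $\langle A\xi_k^2/(\pi_k+A\xi_k^2)\rangle\ge\theta+2\beta$. By Hoeffding's inequality, $\mathbb P(A_k>1)\le e^{-2\beta^2M}$. Moreover $A_k\le1+\beta^{-1}\max_\mu\pi_{k\mu}/\xi_{k\mu}^2$. So $\mathbb E\log A_k=o(1)$ uniformly in $k$, by the Cauchy–Schwarz inequality.

With $w=\lambda|x_k|^2$, we have

$$\lambda f_k'(\lambda)=\Big\langle\frac{w\xi_k^2}{J_{k-1}s^2+w\xi_k^2}\Big\rangle-\Big(1-\frac{K_k}M\Big).$$

By (18), this is at least $\beta$ whenever $w\ge A_kT_{k-1}/\gamma_0$. Integrating in $\log\lambda$ gives

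$$\log(T_k/T_{k-1})\le\log(1/\gamma_0)+\log A_k+\mathrm{def}_k/\beta. \tag{19}$$

Now sum (7) and (19) over $k\le P$. The last term of (7) telescopes, and $\mathbb E\log(V_0/V_P)\le\mathbb E\log T_P+C$. The finite quantity $Y=\mathbb E\log T_P+2\mathcal E_P/M$ therefore satisfies

$$\Big(1-\frac{4\delta}\beta\Big)Y\le\log T_0+\frac C\beta+P\Big(\log\frac1{\gamma_0}+o(1)+\frac{C\delta\log(1/\delta)}\beta+\frac{CS}{\beta\delta M^2}\Big).$$

By (5) and (18), $-2h(s|\mathcal G_P)/M\le Y+C$. The output of the algorithm is $\mathcal G_P$-measurable, so (3) applies. Choosing $\delta$ small in terms of $\beta$ and $\eta$, and then $N$ large, proves Theorem 1. $\square$

## 4 Online algorithm and analysis

We return to the normalization of Section 2.1. Like online cal-AMP, the algorithm forms a prediction $\omega_k$ of $z_k$ and accumulates weighted sums of $y_k^2$ and $y_k\omega_k$. In place of the Onsager correction it uses the standard device of cross-fitting: each group of sensors is predicted from a fit to the other groups.

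### 4.1 Two sparse reconstruction steps

**Lemma 5.** *For every $\zeta>0$ there are $\zeta',c>0$ and a decoder with the following property for large $N$. With probability $1-e^{-cN}$ over $(W,x)$, given $W$ and any $v$ with $|v-Wx|\le\zeta'\sqrt N$, it returns a set $\hat I$ that differs from the support of $x$ in at most $\zeta N$ places. It runs in polynomial time if $\alpha>\alpha_{\rm CS}$.*

*Proof.* It suffices to find $\tilde x$ with $|\tilde x-x|\le u$ for an arbitrarily small fixed $u$. Thresholding $\tilde x$ at $\sqrt{u/N}$ then misclassifies at most $C\sqrt u\,N$ entries.

For any $\alpha>\rho$, take the best fit to $v$ with at most $(\rho+\alpha)N/2$ nonzero entries. The difference $\tilde x-x$ lies in one of at most $2^N$ subspaces, which depend only on $x$ and have dimension at most $(\rho+\alpha)N/2+1$. So (2) gives $|\tilde x-x|\le C\zeta'$.

For $\alpha>\alpha_{\rm CS}$, the SE $V\mapsto\mathrm{mmse}(\alpha/V)$ of Bayesian AMP tends to zero. Run a large fixed number of iterations, with the Onsager coefficients set to their limiting values. The denoisers are Lipschitz, so for $v=Wx$ the squared error converges in probability to the SE value [13]. On bounded sets, the output is Lipschitz in $W/\sqrt N$ (in operator norm) and in $v/\sqrt N$. This covers all admissible $v$. It also makes the failure probability exponentially small, by Gaussian concentration in $W$ and the amplitudes of $x$, and binomial concentration of the support size. $\square$

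The next lemma is the analysis of iterative hard thresholding with relaxed sparsity [14], with the coordinates in $\hat I$ left free.

**Lemma 6.** *Let $|I\setminus\hat I|\le p_0$ and $p\ge(1+4\Lambda^2/\lambda^2)p_0$. Let $\Phi$ be a quadratic function whose Hessian is at most $\Lambda$, and is at least $\lambda>0$ on vectors supported on $I\cup\hat I$ and any $p$ further coordinates. Start from $0$ and repeat a gradient step of size $1/\Lambda$, each time keeping the coordinates in $\hat I$ and the $p$ largest others. For every $x^\circ$ supported on $I$, the best of the first $m$ iterates has*

$$\Phi\le\Phi(x^\circ)+\Lambda(1-\lambda/2\Lambda)^{m}|x^\circ|^2 .$$

*Proof.* Let $x'$ be an iterate, $v$ the result of the gradient step, and $x^+$ the next iterate. Let $\tau$ be the largest discarded magnitude, and $u$ the norm of $x^\circ$ on the discarded coordinates. Then

$$(v-x^+)\cdot(x^\circ-x^+)\le\tau\sqrt{p_0}\,u,\qquad|x^\circ-x^+|^2\ge u^2+(p-p_0)\tau^2 .$$

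So the first quantity is at most $(\lambda/4\Lambda)|x^\circ-x^+|^2$. The two Hessian bounds now give

$$2\big(\Phi(x^+)-\Phi(x^\circ)\big)\le(\Lambda-\lambda)|x'-x^\circ|^2-(\Lambda-\lambda/2)|x^+-x^\circ|^2 .$$

As long as the left side is positive, the squared distance to $x^\circ$ contracts by the factor $1-\lambda/2\Lambda$. The claim follows. $\square$

### 4.2 The algorithm

Fix $\gamma_1\in(\gamma,1)$ and put $w_k=\gamma_1^{-k}$. Since $\psi(\gamma_1)<\theta$, we can choose integers $n_0,n_f$ and constants $\bar D\ge1$, $c_0>0$ such that

$$\Big(1-\frac1{n_f}\Big)\mathbb E\frac{D}{1+D}\ge\frac\rho\alpha+2c_0\quad\text{for}\quad D=\min\Big(\bar D,\ \sum_{j=1}^{n_0}\gamma_1^jg_j^2/g_0^2\Big). \tag{20}$$

The samples are processed in epochs of constant length $n\ge n_0+3$.

> **Algorithm 1: one epoch of cross-fitted online calibration**
>
> **Input:** an estimate $\hat s$ with $\langle\hat s\rangle=(a+b)/2$.
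>
> *Initialize:* $J=\Theta=0\in\mathbb R^M$. Split the sensors uniformly at random into $n_f$ folds of nearly equal size.
>
> **For** $k=1,\dots,n$:
> 1. Obtain $\hat I$ from $W_k$ and $y_k\hat s$ by Lemma 5.
> 2. If $k\le n_0$, set $v=y_k\hat s$ and $D=1$. Otherwise set $v=y_k\Theta/J$ and $D=\min(\bar D,\,J/(w_ky_k^2))$.
> 3. For each fold $F$, let $D^F$ equal $D$ outside $F$ and $0$ on $F$. Apply Lemma 6, with $p_0=\zeta N$ and $C\log(N/\varepsilon)$ steps, to $\Phi(x')=|v-W_kx'|^2_{D^F}$. Call the result $\hat x_k^F$, and set $\omega_k=W_k\hat x_k^F$ on $F$.
> 4. Update $J\leftarrow J+w_ky_k^2$ and $\Theta\leftarrow\Theta+w_ky_k\omega_k$.
>
> **Output:** $\hat s'=(\hat s+\Theta)/(1+J)$, rescaled to have mean $(a+b)/2$.

Between samples the algorithm stores the folds and the vectors $\hat s,J,\Theta$, with $C\log(N/\varepsilon)$ bits per entry.

### 4.3 Performance analysis

For an estimate $\hat s$, put $\kappa=\langle\hat s/s\rangle$ and $t(\hat s)^2=\langle(\hat s/(\kappa s)-1)^2\rangle$. Then $\mathrm{err}\le b^2t(\hat s)^2$.

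**Proposition 7.** *There is $C_0$ such that, for every $n\ge n_0+3$, one can choose $\zeta,t_0,C_1>0$ with the following property for large $N$. Fix $s$ with $|\langle s\rangle-(a+b)/2|\le t_0$, and an input with $t=t(\hat s)\le t_0$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C_1t^2+N^{-3}$ and*

$$\mathbb E\big[\min(t(\hat s')^2,1);\ \Omega\big]\le C_0\gamma_1^nt^2+C_1\varepsilon^2/N .$$

*Proof.* We have $|\kappa-1|\le Ct_0$. Multiply $s$ and all $x_k,z_k$ by $\kappa$. This leaves the data unchanged, and now $\langle\hat s/s-1\rangle=0$. Let $\mathcal Y$ be generated by the folds and all $x_k,z_k$. Write $J_k,\Theta_k$ for the values after step $k$. Below, $C$ depends on neither $n$ nor $\zeta$, while $C_n$ may depend on $n$.

**The good event.** Let $\Omega_0\in\mathcal Y$ be the event on which, for all $k\le n$:

- $K_k/N$ and $|x_k|^2/\kappa^2$ are within a small constant of $\rho$;
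- $|z_k|^2\le CM$, and all $|y_{k\mu}|$ lie in $[N^{-5},N]$;
- if $k>n_0$, every fold satisfies

$$\sum_\mu\frac{D_\mu^F}{1+D_\mu^F}\ge K_k+c_0M. \tag{21}$$

By (20) and standard concentration bounds, $\mathbb P(\Omega_0^c)\le C_nN^{-4}$. On $\Omega_0$, at least $K_k+c_0M/2$ entries of $D^F$ are at least $c_0/2$. Apply (2) to all submatrices of $W_k$. Outside a further event of exponentially small probability, $\|W_k\|\le C\sqrt M$ and

$$|W_k\Delta|^2_{D^F}\ge cM|\Delta|^2\quad\text{whenever }|\mathrm{supp}\,\Delta|\le K_k+c_0M/4. \tag{22}$$

For small $t_0$, Markov's inequality shows that all inputs to Lemma 5 are admissible, except with probability $C_1t^2$. Lemma 6 then applies with $p=C\zeta N$, if $\zeta$ is small. So $\hat x_k^F$ has at most $C\zeta N$ nonzero entries outside the support $I_k$ of $x_k$, and

$$\Phi(\hat x_k^F)\le\min_{\mathrm{supp}\,x'\subset I_k}\Phi(x')+\varepsilon^2. \tag{23}$$

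Let $\Omega$ be the event on which all of this holds, together with (26) below. On $\Omega$, all computed quantities and the reciprocals of all denominators are bounded by $N^{C_n}$. Rounding to a high enough power of $\varepsilon/N$ is therefore absorbed by the $\varepsilon$ terms in (23) and (27), and we ignore it.

**An ideal linear process.** We work on $\Omega_0$. Let $W_k'$ be the restriction of $W_k$ to the vectors supported on $I_k$ and orthogonal to $x_k$. Given $\mathcal Y$, the $W_k'$ are independent standard Gaussian matrices with $K_k-1$ columns. Define recursively

$$\nu_k=\begin{cases}y_k(\hat s-s),&k\le n_0,\\ y_ke_{k-1},&k>n_0,\end{cases}\qquad h_k^F=\arg\min_h|\nu_k-W_k'h|_{D^F},$$

$$u_k=W_k'h_k^F\ \text{ on }F,\qquad e_k=\frac1{J_k}\sum_{j\le k}w_jy_ju_j .$$

Let $\tau=C\sum_{k\le n_0}|\nu_k|^2/M$, so that $\mathbb E[\tau;\Omega_0]\le Ct^2$. We claim that

$$w_k\,\mathbb E\big[|h_k^F|^2\,\big|\,\mathcal Y\big]\le\tau,\qquad\mathbb E[e_{k\mu}^2\,|\,\mathcal Y]\le\tau/J_{k\mu}. \tag{24}$$

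Condition on $\mathcal Y$, on the earlier samples, and on the rows of $W_k'$ outside $F$. The entries of $u_k$ on $F$ are then i.i.d. $\mathcal N(0,|h_k^F|^2)$. So the first bound up to step $k$ implies the second. It also follows that the entries of $e_k$ within a fold are uncorrelated given $\mathcal Y$.

For $k\le n_0$, the first bound follows from (2). For $k>n_0$, the second bound at step $k-1$ gives $\mathbb E[D_\mu^F\nu_{k\mu}^2|\mathcal Y]\le\tau/w_k$. Given $\mathcal Y$, the matrix $W_k'$ is independent of $\nu_k$, and its law is invariant under sign changes of rows. So the cross terms in $|h_k^F|^2$ have mean zero, and

$$\mathbb E\big[|h_k^F|^2\,\big|\,\mathcal Y\big]\le\frac\tau{w_k}\mathbb E[\mathrm{tr}\,\Gamma^{-1}|\mathcal Y],\qquad\Gamma=W_k'^{\mathsf T}\mathrm{diag}(D^F)W_k' .$$

Let $\Gamma_\mu$ be $\Gamma$ with row $\mu$ of $W_k'$ removed, and $q_\mu$ the quadratic form of $\Gamma_\mu^{-1}$ at that row. The Sherman–Morrison formula gives

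$$K_k-1=\sum_\mu\frac{D^F_\mu q_\mu}{1+D^F_\mu q_\mu}.$$

With probability $1-o(1)$, all $\|\Gamma_\mu^{-1}\|$ are at most $C/M$, by (2). Concentration of Gaussian quadratic forms then gives $q_\mu\ge\mathrm{tr}\,\Gamma_\mu^{-1}-o(1)\ge\mathrm{tr}\,\Gamma^{-1}-o(1)$ for all $\mu$. By (21), this forces $\mathrm{tr}\,\Gamma^{-1}\le1-c_0/2$. The trace has a bounded second moment by (2), so its mean is at most $1$ for large $N$. This proves (24).

**The ideal residual.** Let $r=D^F(\nu_k-W_k'h_k^F)$. We claim that

$$\mathbb E[|r|^2;\Omega_0]\le CMt^2,\qquad\mathbb E[(z_k\cdot r)^2;\Omega_0]\le Ct^2M\log M. \tag{25}$$

The first bound follows from $|r|^2\le\bar D|\nu_k|^2_{D^F}$. For the second, write $z_k\cdot r=\phi\cdot(\sqrt{D^F}\nu_k)$, where $\phi$ is the component of $\sqrt{D^F}z_k$ orthogonal to the range of $\mathrm{diag}(\sqrt{D^F})W_k'$. Thus $|\phi|^2\le\bar D|z_k|^2$.

If $k>n_0$, then $\phi$ is independent of $\nu_k$ given $\mathcal Y$. Treating each fold separately bounds the conditional second moment by $n_f\bar D|z_k|^2\tau$.

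If $k\le n_0$, then $z_k\cdot r=(\phi z_k)\cdot(\hat s/s-1)$. Given $x_k$, the vector $\phi z_k$ is exchangeable, because the folds are random. The entries of $\hat s/s-1$ sum to zero. So the second moment is at most $2t^2\,\mathbb E|\phi z_k|^2\le Ct^2M\log M$. This proves (25).

The normal equations show that $W_k^{\mathsf T}r$ equals $(z_k\cdot r)\,x_k/|x_k|^2$ on $I_k$. Outside $I_k$, it is $|r|$ times a standard Gaussian vector. A union bound gives, except with exponentially small probability,

$$|(W_k^{\mathsf T}r)_B|^2\le C\zeta\log(1/\zeta)\,N|r|^2\quad\text{for all }B\subset I_k^c\text{ with }|B|\le C\zeta N. \tag{26}$$

**Comparison with the algorithm.** Put $\Delta_k^F=\hat x_k^F-x_k-h_k^F$ and $\epsilon_k=\Theta_k/J_k-s-e_k$. On $F$ we have $\omega_j-z_j-u_j=W_j\Delta_j^F$. So, on $\Omega$, the Cauchy–Schwarz inequality gives

$$|\epsilon_k|_{J_k}^2\le CM\sum_{j\le k}\sum_Fw_j|\Delta_j^F|^2 .$$

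The vector $v-z_k-\nu_k$ is zero for $k\le n_0$ and equals $y_k\epsilon_{k-1}$ otherwise. Its $D^F$-norm is thus at most $|\epsilon_{k-1}|_{J_{k-1}}$. Apply (23) with the competitor $x_k+h_k^F$ and expand the square. With $\Delta=\Delta_k^F$, this gives

$$|W_k\Delta|^2_{D^F}\le2\,r\cdot W_k\Delta+2|\epsilon_{k-1}|_{J_{k-1}}|W_k\Delta|_{D^F}+\varepsilon^2 .$$

By (22) and (26),

$$|\Delta_k^F|^2\le C\Big(\frac{(z_k\cdot r)^2}{M^2}+\zeta\log\frac1\zeta\,\frac{|r|^2}M+\frac{|\epsilon_{k-1}|^2_{J_{k-1}}}M+\frac{\varepsilon^2}M\Big). \tag{27}$$

Induction on $k$, using (25), yields

$$\mathbb E\big[|\epsilon_n|^2_{J_n}/M;\ \Omega\big]\le C_n\big(\zeta\log(1/\zeta)+o(1)\big)t^2+C_n\varepsilon^2/N .$$

Choose $\zeta$ so small that the coefficient of $t^2$ is at most $\gamma_1^n$ for large $N$.

Before rescaling, the output satisfies

$$\hat s'-s=\frac{(\hat s-s)+J_ne_n+J_n\epsilon_n}{1+J_n}.$$

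On $\Omega_0$ we have $J_n\ge c\gamma_1^{-n}(\xi_{n-2}^2+\xi_{n-1}^2+\xi_n^2)$. The reciprocal of a $\chi^2$ variable with three degrees of freedom has mean $1$, and these three samples are independent of $\tau$. So by (24), each of the first two terms contributes at most $C\gamma_1^nt^2$ to $\mathbb E[|\hat s'-s|^2/M;\Omega]$. The squared norm of the third term is at most $|\epsilon_n|_{J_n}^2$. Finally $\min(t(\hat s')^2,1)\le C|\hat s'-s|^2/M$, and rescaling does not change $t(\hat s')$. $\square$

**Proof of Theorem 2.** Choose $\gamma<\gamma_1<\gamma_2<1$ with $\log(1/\gamma)\le(1+\eta)\log(1/\gamma_2)$. Then choose $n$ with $C_0\gamma_1^n\le\gamma_2^n\le1/2$. The condition on $\langle s\rangle$ holds with probability $1-o(1)$, and we may assume $t_0\le1$.

Use $P_0$ initial samples to form $(\rho P_0/\sum_ky_k^2)^{1/2}$. Clip this vector to $[a,b]$ and rescale it to have mean $(a+b)/2$. This first estimate has $\mathbb E\min(t^2,1)\le C/P_0$.

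Then run $m=\lceil\log(1/\varepsilon)/(n\log(1/\gamma_2))\rceil$ epochs. Call an epoch successful if its input has $t\le t_0$ and its event $\Omega$ occurs. Let $E_j$ be the mean of $\min(t^2,1)$ after $j$ epochs, restricted to the event that they were all successful. Proposition 7 gives

$$E_j\le\gamma_2^{nj}\,C/P_0+2C_1\varepsilon^2/N .$$

The probability that the first failure occurs at epoch $j+1$ is at most $(C_1+t_0^{-2})E_j+N^{-3}$. Since $m=O(N)$ and $m\varepsilon^2=O(1)$, these probabilities sum to $O(1/P_0)+o(1)$. By Markov's inequality, the probability that all epochs succeed and $\mathrm{err}>\varepsilon$ is at most $CE_m/\varepsilon=O(1/P_0)+o(1)$. A large constant $P_0$ completes the proof, with $P=P_0+nm$. $\square$

### 4.4 State Evolution of online cal-AMP

For the present priors and no noise, the Bayes optimal online SE of [1] concerns the following scalar model. Draw $s$ uniformly on $[a,b]$. Independently for each $j$, draw $\omega_j\sim\mathcal N(0,\rho-V_j)$ and set $z_j=\omega_j+\sqrt{V_j}\,g_j$ and $y_j=z_j/s$. Let $v_k$ be the variance of $s$ given $(y_j,\omega_j)_{j\le k}$. The fixed point equations for sample $k$ are

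$$V_k=\mathrm{mmse}(\lambda_k),\qquad\lambda_kV_k=\alpha\big(1-\mathbb E[y_k^2v_k]/V_k\big). \tag{28}$$

Here $V_k$ and $\mathbb Ev_k$ are the predicted errors on the signal and on the calibration variables.

**Proposition 8.** *If $\alpha>\alpha_{\rm CS}$, every positive solution of (28) satisfies $V_k^{1/k}\to\gamma$ and $(\mathbb Ev_k)^{1/k}\to\gamma$.*

*Proof.* Put $w_j=1/V_j$ and $J_k=\sum_{j\le k}w_jy_j^2$. The posterior density on $[a,b]$ is proportional to

$$s'^{\,k}\exp\Big(-\frac12\sum_{j\le k}w_j(s'y_j-\omega_j)^2\Big).$$

Its negative logarithm has second derivative at least $J_k+k/b^2$. So $v_k\le1/(J_k+k/b^2)$, by the Brascamp–Lieb inequality [15]. Then (28) gives $\alpha_{\rm CS}\ge\alpha(1-C/(kV_k))$, and hence $V_k\le C/k$. Thus $\lambda_k\to\infty$. Since $\lambda\,\mathrm{mmse}(\lambda)\to\rho$ as $\lambda\to\infty$ [16], we obtain $\mathbb E[w_ky_k^2v_k]\to\theta$.

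As $w_j\ge cj$, the ratio $k^2/J_k$ is bounded in probability. In the variable $u=\sqrt{J_k}(s'-s)$, the posterior lives on an interval that grows to $\mathbb R$. Its density is proportional to

$$\exp\Big(-\frac{u^2}2+G_ku+k\log\Big(1+\frac u{s\sqrt{J_k}}\Big)\Big),\qquad G_k=J_k^{-1/2}\sum_{j\le k}w_jy_j(\omega_j-z_j).$$

Given $s$ and the $z_j$, the variable $G_k$ is Gaussian with variance at most $1$ and mean $-\sum_jz_j^2/(\rho s\sqrt{J_k})$. So $G_k$ is bounded in probability. The logarithmic term is concave in $u$, its slope at $0$ is bounded in probability, and its curvature vanishes on compact sets. By dominated convergence, $J_kv_k\to1$ in probability. As $J_kv_k\le1$, it follows that

$$\mathbb E\frac{w_kg_k^2}{\sum_{j\le k}w_jg_j^2}\longrightarrow\theta. \tag{29}$$

Let $r<\gamma$. If $w_kr^k\ge w_jr^j$ for all $j\le k$, the left side of (29) is at least $\psi(r)>\theta$. This can happen only finitely often, so $w_kr^k$ is bounded.

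Let $\gamma<r<1$. If $w_kr^k\le w_jr^j$ for all $j\le k$, the left side of (29) is at most $\psi(r)+o(1)$, and $\psi(r)<\theta$. So $w_kr^k$ is bounded away from zero. Hence $V_k^{1/k}\to\gamma$.

Finally, $\mathbb Ev_k\le\mathbb E[1/J_k]\le C\max(V_{k-2},V_{k-1},V_k)$. In the other direction, $J_kv_k\to1$ and Markov's inequality give $\mathbb Ev_k\ge c/\sum_{j\le k}w_j$ for large $k$. $\square$

## 5 Conclusion

For noiseless gain calibration with independent Gaussian matrices, the cost of working online is given by the single number $\gamma$ of (1). It is the same for all memory sizes $N\log(N/\varepsilon)\ll S\ll N^2$, and knowing the supports does not improve it. Above the calibrated AMP threshold, it is attained in polynomial time and coincides with the rate predicted for online cal-AMP. In this model, no better use of subquadratic memory can improve on that predicted rate.

Our guarantee at finite size concerns Algorithm 1; for online cal-AMP itself we have analyzed only the State Evolution. We have not treated noisy sensors or a matrix shared by all samples. We also leave open the optimal rate for memory of order $N^2$, and whether $\gamma$ can be reached in polynomial time when $\rho<\alpha\le\alpha_{\rm CS}$.
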